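# Function-Value Corrections and Local Finite Termination of the Modified Hestenes-Stiefel Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many conjugate gradient (CG) methods use function values to correct the gradient difference. These corrections vanish on quadratics, so finite termination is kept there. We ask whether it is gained anywhere else. We study the modified Hestenes-Stiefel (HS) method of Yuan and Zhang with exact line searches. In place of their correction we allow any continuous, scale-invariant one that lies between zero and a fixed positive multiple of the usual function-value term. Let $f$ be analytic near a minimizer at which its Hessian is positive definite with $r\ge2$ distinct eigenvalues, and let $q$ be its quadratic part. We determine every $f$ on which some correction gives local termination in $r$ steps. Up to affine normalization, the functions gained over the uncorrected method are exactly the nonquadratic functions $(1+aq)^p$, $\log(1+aq)$ and $e^{aq}$. The Yuan-Zhang correction gains none of them. It retains $r$-step termination on a nonquadratic function only if the condition number is at most $3+2\sqrt2$, and this bound is sharp. For piecewise analytic corrections, the error after $r$ steps has order exactly two along almost every ray whenever $f$ has a cubic term. On functions $F(q)$ with $F''(0)\ne0$, doubling the usual term raises the order from three to at least five.

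**Key Words.** conjugate gradient; modified secant equation; finite termination; order of convergence.

**AMS subject classifications.** 90C30, 65K05.

## 1. Introduction

We are concerned with the unconstrained problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

and with CG iterations

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k, \tag{1.2}$$

where $g_k=\nabla f(x_k)$. Write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The HS parameter [7] is $\beta_k^{HS}=g_{k+1}^Ty_k/d_k^Ty_k$, which involves gradients only. Function values are usually brought in through

$$\rho_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k. \tag{1.3}$$

Yuan and Zhang [15] combined the secant equation of [14] with a parameter of Hager-Zhang type [6], and proposed

$$\beta_k=\max\Big\{0,\ \frac{g_{k+1}^T\hat y_k}{d_k^T\hat y_k}-\frac{\mu\|\hat y_k\|^2}{(d_k^T\hat y_k)^2}g_{k+1}^Td_k\Big\},\qquad \mu>\frac14, \tag{1.4}$$

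with $\hat y_k=y_k+\max\{\rho_k,0\}s_k/\|s_k\|^2$. They attribute the good performance of the method to the information carried by $\rho_k$.

On a quadratic $\rho_k=0$, so exact line searches give finite termination. Any benefit of the correction must therefore appear on nonquadratic functions. This suggests a question. *On which functions does this correction, or any other correction built from the same function values, give the termination that CG has on quadratics?*

The closest earlier work starts from a model and designs a method for it. Fried [5] treated powers of a quadratic. Boland, Kamgnia and Kowalik [3] treated nonlinear scalings $F(q)$, in particular with $F$ quadratic, and Tassopoulos and Storey [11] used a rational model. Other terminating methods for extended quadratic and conic functions appear in [1, 9]. These are sufficient conditions, and they leave open which other models are possible. As to rates, Cohen [4] proved the $n$-step quadratic upper bound for restarted CG methods. The recent lower bounds for BFGS in [8, 13] concern one trajectory of a specially constructed function.

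Here both the function and the correction are unknown. We assume exact line searches and an analytic $f$ whose Hessian at the minimizer is positive definite with $r\ge2$ distinct eigenvalues. For the admissible corrections of Section 2 we prove the following local results.

- Function values add exactly a two-parameter family of scalings of the quadratic part to the functions minimized in $r$ steps. The form $F(q)$ is a conclusion and is not assumed.
- The correction of [15] adds nothing. When the condition number exceeds $3+2\sqrt2$, it destroys $r$-step termination on every nonquadratic function for which the HS method has it.
- No piecewise analytic correction improves the $r$-step quadratic order when $f$ has a cubic term. On $F(q)$ with $F''(0)\ne0$, the correction $\theta\rho_k$ multiplies the leading error by exactly $1-\theta/2$.

Section 2 describes the corrections and the algorithm. Section 3 contains the classification and the orders. Section 4 gives an example in exact arithmetic, and Section 5 states the limits of the results.

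## 2. Motivation and Algorithm

### 2.1. Motivations based on modified secant equations

After an exact line search, the data along the line are $f_k$, $f_{k+1}$ and $g_k^Ts_k=-s_k^Ty_k$. Consider a curvature estimate built from these numbers. Suppose that it ignores constants added to $f$ and scales with positive multiples of $f$. Then it has the form $w(t_k)s_k^Ty_k$, where $t_k=\rho_k/s_k^Ty_k$. The corresponding corrected gradient difference is

$$\hat y_k=y_k+(w(t_k)-1)\frac{s_k^Ty_k}{\|s_k\|^2}s_k. \tag{2.1}$$

We call $w$ a *rule*. It is *admissible* if it is continuous near $0$, $w(0)=1$, and for some constant $L$

$$0\le \frac{w(t)-1}{t}\le L\qquad\text{for small }t\ne0. \tag{2.2}$$

It is *piecewise analytic* if on each side of $0$ it agrees with a function analytic at $0$.

The rules $1+\theta t$ with $\theta=1,2,3$ correspond to the secant equations of Wei, Li and Qi [12], Biglari, Hassan and Leong [2], and Zhang, Deng and Chen [16]. The rule of [14, 15] is $1+\max\{t,0\}$.

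We shall need one more family. For real $\gamma$ and $c\ne0$, define $F_{\gamma,c}$ near $0$ by

$$F_{\gamma,c}(0)=0,\qquad F_{\gamma,c}'(\tau)=(1+\gamma c\tau)^{1/\gamma}, \tag{2.3}$$

and put

$$T_\gamma(v)=\int_0^1(1-\tau+\tau v^\gamma)^{1/\gamma}d\tau-1. \tag{2.4}$$

For $\gamma=0$ the two powers are read as $e^{c\tau}$ and $v^\tau$. The function $1+T_\gamma(v)$ is a Stolarsky mean [10] of $1$ and $v$. Since

$$T_\gamma(v)=\tfrac12(v-1)+\tfrac{\gamma-1}{12}(v-1)^2+\cdots,$$

it has an analytic inverse $w_\gamma$ near $v=1$, which is an admissible rule. We have

$$F_{\gamma,c}(\tau)=\tau+\frac c2\tau^2+\frac{(1-\gamma)c^2}{6}\tau^3+\cdots,\qquad w_\gamma(t)=1+2t+\frac23(1-\gamma)t^2+\cdots. \tag{2.5}$$

Up to affine normalization, $F_{\gamma,c}$ is an exponential if $\gamma=0$, a logarithm if $\gamma=-1$, and a power with exponent $1+1/\gamma$ otherwise. For example,

$$w_1(t)=1+2t,\qquad w_{-1/2}(t)=(1+t)^2,\qquad w_{-2}(t)=\frac{1+t}{1-t}.$$

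### 2.2. Algorithm

An exact line search gives $g_{k+1}^Td_k=0$. Hence (1.4) and (2.1) reduce, for every $\mu$, to

$$\beta_k=\max\{0,\beta_k^{HS}\}/w(t_k). \tag{2.6}$$

**Algorithm 1** (Modified HS method with rule $w$)

**Step 0:** Given $x_0$, put $d_0=-g_0$ and $k=0$.

**Step 1:** Stop if $g_k=0$.

**Step 2:** Let $x_{k+1}$ minimize $f$ along $x_k+\alpha d_k$.

**Step 3:** Form $t_k$, and obtain $d_{k+1}$ from (1.2) and (2.6).

**Step 4:** Increase $k$ by one and return to Step 1.

## 3. The termination property and the order of convergence

**Assumption 3.1** (i) $f$ is real analytic near its minimizer $0$, and $f(0)=0$. The matrix $A=\nabla^2f(0)$ is positive definite, with distinct eigenvalues $a_1<\cdots<a_r$ and $r\ge2$.

(ii) The rule $w$ is admissible.

This assumption holds throughout the section. We restrict $f$ to a ball on which it is uniformly convex and start near $0$. Equalities between functions are meant near $0$. Since $g_k^Td_k=-\|g_k\|^2$ and $t_k=O(\|s_k\|)$, Algorithm 1 is well defined.

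Put $q(x)=\frac12x^TAx$, $\kappa=a_r/a_1$ and $\kappa_0=3+2\sqrt2$. Let $P_i$ be the orthogonal projection onto the $i$th eigenspace, and let $G=\{u:P_iu\ne0\text{ for all }i\}$.

Bars denote the quantities of linear CG applied to $q$ from $u$. The gradient $\bar g_k$ is orthogonal to $A^j\bar g_0$ and to $\bar g_j$ for $j<k$, and $\bar\beta_k=\|\bar g_{k+1}\|^2/\|\bar g_k\|^2$. For $u\in G$ the run ends in exactly $r$ steps [7]. We ask for the same count on $f$.

**Property (T).** For almost every $u$, Algorithm 1 started at $x_0=\varepsilon u$ reaches $0$ within $r$ steps for all sufficiently small $\varepsilon>0$.

If the eigenvalues are simple, this is $n$-step termination.

We first describe the last two nonzero iterates of linear CG. For $z\ne0$ that is not an eigenvector, put

$$M_i=z^TA^iz,\qquad D=M_1M_3-M_2^2>0,\qquad \xi=\frac{M_1M_3}{D}>1,$$

$$Y=M_3z-M_2Az,\qquad X(z)=\frac{M_1}{D}Y.$$

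The point $x=X(z)$ is the unique point of $\mathrm{span}\{z,Az\}$ with

$$x^TAz=M_1,\qquad x^TA^2z=0. \tag{3.1}$$

The vector $s=z-x=(1-\xi)z+(M_1M_2/D)Az$ is orthogonal to $Az$, and direct computation gives

$$x^TAx=\xi M_1,\qquad s^TAs=(\xi-1)M_1,\qquad \|s\|^2=(1-\xi)z^Ts. \tag{3.2}$$

**Lemma 3.1** *(i) The rational map $z(u)=\bar x_{r-1}$ sends $G$ onto $G$, and $\bar x_{r-2}=X(z(u))$.*

*(ii) For almost every $u$ and all $k\le r-2$, we have $\bar\beta_k\ne1$, and $\bar\beta_k<1$ if $\kappa\le\kappa_0$. The inequality $\bar\beta_{r-2}<1$ holds on a nonempty open subset of $G$. If $\kappa>\kappa_0$, so does $\bar\beta_{r-2}>1$.*

**Proof.** (i) Write $\bar g_{r-1}=p(A)\bar g_0$ with $p$ a polynomial. Orthogonality gives

$$\sum_ip(a_i)\|P_i\bar g_0\|^2a_i^j=0,\qquad j=0,\dots,r-2.$$

Hence $p(a_i)\|P_i\bar g_0\|^2=C\pi_i$, where $\pi_i=\prod_{l\ne i}(a_i-a_l)^{-1}$ and $C\ne0$. Thus $\bar g_{r-1}$ is a nonzero multiple of $J(\bar g_0)$, where

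$$J(v)=\sum_i\pi_i\frac{P_iv}{\|P_iv\|^2}.$$

The map $J$ is an involution of $G$, and $z(\lambda u)=\lambda z(u)$ for $\lambda\ne0$. So $z$ maps $G$ onto $G$.

Since $\bar x_r=0$, the direction $\bar d_{r-1}=-Az+\bar\beta_{r-2}\bar d_{r-2}$ is parallel to $z$. Therefore $\bar x_{r-2}\in\mathrm{span}\{z,Az\}$. The exact line search and the orthogonality of the gradients give (3.1).

(ii) The rational function $\bar\beta_k$ vanishes when exactly $k+1$ of the $P_iu$ are nonzero. So it differs from $1$ almost everywhere.

Let $\vartheta$ be the angle between $\bar x_{k+1}$ and $A\bar x_{k+1}$. We have $\bar x_{k+1}^T\bar g_{k+1}=\bar x_{k+1}^T\bar g_k$ and $\bar g_k\perp\bar g_{k+1}$. With the Kantorovich inequality $\cos\vartheta\ge2\sqrt\kappa/(1+\kappa)$, this gives

$$\frac{\|\bar g_{k+1}\|}{\|\bar g_k\|}\le\tan\vartheta\le\frac{\kappa-1}{2\sqrt\kappa}.$$

The last quantity is at most $1$ exactly when $\kappa\le\kappa_0$.

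Now let $z$ range over the noneigenvectors in a plane spanned by eigenvectors for $a_1$ and $a_r$. By (3.1), $\|Az\|/\|AX(z)\|$ equals the tangent of the angle between $z$ and $Az$. It takes every value in $(0,(\kappa-1)/(2\sqrt\kappa)]$. The remaining claims follow from (i), continuity and the density of $G$. ∎

By Lemma 3.1(i), a rational identity in $z$ that holds at $z(u)$ for a set of $u$ of positive measure holds identically. We use this without further comment.

Let $f^*$ be the local Legendre transform of $f$. Call $f$ *dual-radial* if

$$f^*(v)=\tfrac12v^TA^{-1}v+\chi(\|v\|^2),$$

with $\chi$ analytic and $\chi(\tau)=O(\tau^2)$. This class contains $q$. It belongs to the uncorrected method and is the baseline against which corrections are measured.

A *model pair* is either $(F_{\gamma,c}(q),w_\gamma)$, or a dual-radial function together with the rule $w\equiv1$. The first part of the next proof is the scaling argument of [3, 5].

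**Lemma 3.2** *For a model pair, Algorithm 1 generates mutually orthogonal gradients and reaches $0$ within $r$ steps from every point near $0$.*

**Proof.** Let $f=F(q)$ with $F=F_{\gamma,c}$, and run linear CG from $x_0$. Put $q_k=q(x_k)$. Suppose that $x_k=\bar x_k$ and $d_k=F'(q_k)\bar d_k$. Then $x_{k+1}=\bar x_{k+1}$ and $s_k^Ty_k=2F'(q_k)(q_k-q_{k+1})$.

Put $v=F'(q_{k+1})/F'(q_k)$. The function $(F')^\gamma$, or $\log F'$ if $\gamma=0$, is affine. Hence

$$1+t_k=\frac{F(q_k)-F(q_{k+1})}{F'(q_k)(q_k-q_{k+1})}=1+T_\gamma(v),$$

so $w_\gamma(t_k)=v$. Since $\beta_k^{HS}=v^2\bar\beta_k$, we get $d_{k+1}=F'(q_{k+1})\bar d_{k+1}$. By induction the iterates are those of linear CG.

Now let $f$ be dual-radial. Then $x=(A^{-1}+\lambda(x)I)\nabla f(x)$ with a small scalar $\lambda(x)$. Hence $\nabla f$ preserves $\mathrm{span}\{P_ix_0\}$. Moreover, $x^T\nabla f(x')=x'^T\nabla f(x)$ whenever these two gradients are orthogonal.

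For the moment, define $x_{k+1}$ as the minimizer of $f$ on $x_0+\mathrm{span}\{g_0,\dots,g_k\}$. The gradients are orthogonal and lie in a space of dimension at most $r$, so this sequence ends within $r$ steps. For $j\le k$,

$$x_k^Tg_j=x_j^Tg_k=x_0^Tg_k.$$

Thus $s_k^Tg_j$ is independent of $j\le k$, and $s_k$ is parallel to $\sum_{j\le k}g_j/\|g_j\|^2$. With orthogonal gradients and $w\equiv1$, Algorithm 1 gives $d_k=-\|g_k\|^2\sum_{j\le k}g_j/\|g_j\|^2$. By induction it generates this sequence. ∎

Next we derive a necessary condition from the last step. For a function $\varphi$ and points $x,z$ with $s=z-x$, put

$$W_\varphi=x^T\nabla\varphi(z)-z^T\nabla\varphi(x),\qquad \rho_\varphi=2[\varphi(x)-\varphi(z)]+s^T[\nabla\varphi(x)+\nabla\varphi(z)],$$

$$\sigma_\varphi=s^T[\nabla\varphi(z)-\nabla\varphi(x)],\qquad t_\varphi=\frac{\rho_\varphi}{\sigma_\varphi},\qquad V_\varphi=-\frac{\|s\|^2}{z^Ts}\,\frac{W_\varphi}{\sigma_\varphi}.$$

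Both $W_\varphi$ and $\rho_\varphi$ are linear in $\varphi$ and vanish for $\varphi=q$. For a homogeneous polynomial $h$ of degree $m$, Euler's identity gives

$$\rho_h=(m-2)[h(z)-h(x)]-W_h. \tag{3.3}$$

For such an $h$ we define the rational functions

$$\mathcal V_h(z)=\frac{W_h(X(z),z)}{M_1},\qquad \mathcal T_h(z)=\frac{\rho_h(X(z),z)}{(\xi-1)M_1}.$$

In all estimates below $u$ is fixed and $\varepsilon\to0^+$. Constants may depend on $u$.

**Lemma 3.3** *Let $u\in G$ and $x_0=\varepsilon u$. Then $x_k/\varepsilon\to\bar x_k$ for $k\le r$, and*

$$E:=V_f(x_{r-2},x_{r-1})+1-w(t_{r-2})=O(\|x_r\|/\varepsilon). \tag{3.4}$$

*Let $(\tilde f,\tilde w)$ be a model pair with $f-\tilde f=h+O(\|x\|^{m+1})$, where $h$ is homogeneous of degree $m\ge3$ and may be zero. Put $\theta=\tilde w'(0)$, $\delta=w-\tilde w$ and $\eta=\max_{k\le r-2}|\delta(t_k)|$. Then*

$$\|x_r\|=O(\varepsilon^{m-1}+\varepsilon\eta), \tag{3.5}$$

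$$E=\varepsilon^{m-2}(\mathcal V_h-\theta\mathcal T_h)(z(u))-\delta(t_{r-2})+o(\varepsilon^{m-2})+O(\varepsilon\eta). \tag{3.6}$$

**Proof.** The points $x_k/\varepsilon$ are the iterates from $u$ for $f_\varepsilon(x)=\varepsilon^{-2}f(\varepsilon x)$. This rescaling does not change $t_k$ or $E$. Fix a closed ball $B$ whose interior contains $\{q\le q(u)\}$. Then $f_\varepsilon-q=O(\varepsilon)$ in $C^2(B)$.

The steplength is the zero of $\alpha\mapsto d^T\nabla f_\varepsilon(x+\alpha d)$. Near the linear run, the derivative of this function is close to $\bar d_k^TA\bar d_k>0$. So the next point and $t_k$ depend Lipschitz continuously on $(x,d)$ and on the objective in the $C^1(B)$ norm. The next direction is Lipschitz in these data and in the number $w(t_k)$. Since $w$ is continuous, induction gives $x_k/\varepsilon\to\bar x_k$.

For $k\le r-2$ we have $\bar\beta_k>0$, so the truncation in (2.6) is inactive. Hence $d_{r-1}^T\hat y_{r-2}=0$. The exact line search gives $x_{r-1}^Ty_{r-2}=W_f(x_{r-2},x_{r-1})$. Therefore

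$$x_r^T\hat y_{r-2}=x_{r-1}^T\hat y_{r-2}=-s_{r-2}^Ty_{r-2}\frac{x_{r-1}^Ts_{r-2}}{\|s_{r-2}\|^2}\,E.$$

By (3.2), the coefficient of $E$ is $\varepsilon^2(M_1+o(1))$. Since $\hat y_{r-2}=O(\varepsilon)$, we obtain (3.4).

Now compare the run with that of the model pair. We have

$$|w(t_k)-\tilde w(\tilde t_k)|\le\eta+O(|t_k-\tilde t_k|).$$

The same induction shows that the two rescaled runs differ by $O(\varepsilon^{m-2}+\eta)$. Lemma 3.2 then gives (3.5).

Put $\Psi_\varphi=V_\varphi+1-\tilde w(t_\varphi)$, a function of two points. We have $\Psi_q\equiv0$ and $\tilde f_\varepsilon-q=O(\varepsilon)$ in $C^2(B)$. So $\Psi_{\tilde f_\varepsilon}$ has Lipschitz constant $O(\varepsilon)$ near $(\bar x_{r-2},\bar x_{r-1})$. It vanishes at the corresponding pair of the model run, by (3.4). At the pair of the actual run it is therefore $O(\varepsilon^{m-1}+\varepsilon\eta)$.

At that pair, $W_{\tilde f_\varepsilon}$ and $\rho_{\tilde f_\varepsilon}$ are $O(\varepsilon)$, and $\sigma_{f_\varepsilon}-\sigma_{\tilde f_\varepsilon}=O(\varepsilon^{m-2})$. Linearity and (3.2) give

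$$\Psi_{f_\varepsilon}-\Psi_{\tilde f_\varepsilon}=\varepsilon^{m-2}\big[(\mathcal V_h-\theta\mathcal T_h)(z(u))+o(1)\big].$$

Since $E=\Psi_{f_\varepsilon}-\delta(t_{r-2})$, (3.6) follows. ∎

The equations arising from (3.6) can be solved by counting factors of $M_1$. This polynomial is irreducible over the reals. It does not divide $M_2$, because $r\ge2$, so it does not divide $D$. Write $\operatorname{ord}$ for the exponent of $M_1$ in a rational function. Then $\xi$ and the entries of $X$ have order at least $1$.

Let $h=M_1^j\ell$ be homogeneous of degree $m\ge3$, with $M_1\nmid\ell$. By (3.1),

$$X^T\nabla h(z)=2jh+M_1^jX^T\nabla\ell.$$

Also $h(X)$ and $\nabla h(X)$ have order at least $m-1\ge j+1$. Using (3.3), we obtain

$$\mathcal V_h\equiv2j\,M_1^{j-1}\ell,\qquad \mathcal T_h\equiv(2j+2-m)M_1^{j-1}\ell \tag{3.7}$$

modulo terms of order at least $j$.

If $h$ is a multiple of $q^j$, then (3.1)–(3.3) give the exact formula

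$$\mathcal V_h-\theta\mathcal T_h=\frac{2h\,\Pi(\xi)}{(\xi-1)M_1},\qquad \Pi(\xi)=j(\xi-1)(1-\xi^{j-1})+\theta\big[1-j\xi^{j-1}+(j-1)\xi^j\big]. \tag{3.8}$$

Since $\xi$ is a nonconstant rational function, identities in $\xi$ may be compared coefficient by coefficient.

**Lemma 3.4** *Let $h\ne0$ be a homogeneous polynomial of degree $m\ge3$ with $\mathcal V_h=\theta\mathcal T_h$ for some $\theta\ge0$. Then either $\theta=2$ and $h=bq^2$, or $\theta=0$, $m$ is even and $h=b\|Az\|^m$.*

**Proof.** Let $e$ be a unit eigenvector with eigenvalue $a$, and let $v\ne0$ be orthogonal to its eigenspace. Take $z=e+\tau v$ with $\tau\to0$. Then

$$Y=\tau a^2(aI-A)v+O(\tau^2),\qquad D=\tau^2a\,v^TA(A-aI)^2v+O(\tau^4).$$

So $\tau X(z)$ tends to a positive multiple $p$ of $(aI-A)v$, and $\xi$ grows like $\tau^{-2}$. It follows that $\tau^{m-1}W_h\to-e^T\nabla h(p)$. On the other hand, $W_h=\theta\rho_h/(\xi-1)=O(\tau^{2-m})$. Hence

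$$e^T\nabla h(p)=0\quad\text{for every $p$ orthogonal to the eigenspace of $e$.} \tag{3.9}$$

*Case i: $\theta>0$.* By (3.7), $2j=\theta(2-\deg\ell)$. Since $m\ge3$, this forces $j\ge1$ and $\deg\ell\le1$.

If $\ell$ is linear, (3.9) gives $\ell(e)=0$ for every eigenvector $e$, which is impossible. So $\ell$ is constant and $\theta=j\ge2$. If $j\ge3$, the coefficient of $\xi$ in $\Pi$ is $j\ne0$, contradicting (3.8). Thus $j=\theta=2$.

*Case ii: $\theta=0$.* Put $Q=Y^T\nabla h=mM_3h-M_2(Az)^T\nabla h$. The equation $W_h=0$ reads

$$D^{m-2}Q=M_1^{m-2}z^T\nabla h(Y).$$

Hence $Q=M_1^{m-2}S$, where $S$ is zero or a homogeneous polynomial of degree $6-m$.

Let $z$ be a sum of two eigenvectors with different eigenvalues, and put $x=X(z)$. By (3.1), $x$ lies in their plane and is not an eigenvector. By (3.1) and (3.2), $X(x)=\xi z$. The equation $W_h=0$, used at $z$ and at $x$, gives

$$x^T\nabla h(z)=z^T\nabla h(x),\qquad \xi z^T\nabla h(x)=\xi^{m-1}x^T\nabla h(z).$$

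As $\xi>1$, we get $Q(z)=0$. So, in eigenvector coordinates, every monomial of $Q$ and of $S$ involves at least three eigenspaces.

If $m\ge4$, then $\deg S\le2$ and $Q=0$. If $m=3$, then (3.9) excludes monomials of $h$ that have degree exactly one in some eigenspace. Each monomial of $h$ then involves one eigenspace, and each monomial of $Q$ at most two. Again $Q=0$.

The function $\Phi=h/M_2^{m/2}$ has derivative $-Q/M_2^{m/2+1}=0$ along the curves $e^{\tau A}z$. It is positively homogeneous of degree zero. Letting $\tau\to\pm\infty$ gives $\Phi(P_1z)=\Phi(z)=\Phi(P_rz)$ on $G$. Since $P_1z$ and $P_rz$ vary independently, $\Phi$ is constant. Finally, $h(-z)=h(z)$ shows that $m$ is even. ∎

Suppose now that $f\ne q$. Let $h_0$ be the first nonzero homogeneous term of $f-q$, let $m_0$ be its degree, and put $\nu=m_0-2$. By Lemma 3.3 and (3.2), for $k\le r-2$,

$$t_k=\varepsilon^\nu(\bar t_k+o(1)),\qquad V_f(x_{r-2},x_{r-1})=\varepsilon^\nu(\mathcal V_{h_0}(z(u))+o(1)), \tag{3.10}$$

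where $\bar t_k=\rho_{h_0}(\bar x_k,\bar x_{k+1})/\bar s_k^TA\bar s_k$. In particular, $\bar t_{r-2}=\mathcal T_{h_0}(z(u))$.

The number $t_{r-2}$ is continuous in $\varepsilon$. So if $\bar t_{r-2}\ne0$, every small $t$ of the same sign equals $t_{r-2}$ for some $\varepsilon\sim(t/\bar t_{r-2})^{1/\nu}$. **Estimates and limits along $t_{r-2}$ are therefore one-sided estimates and limits in $t$.** This observation replaces any smoothness assumption on $w$.

For the two forms in Lemma 3.4,

$$\rho_{h_0}(\bar x_k,\bar x_{k+1})=\begin{cases}-2b\,[q(\bar x_k)-q(\bar x_{k+1})]^2,&h_0=bq^2,\\ \nu b\,(\|\bar g_{k+1}\|^{m_0}-\|\bar g_k\|^{m_0}),&h_0=b\|Ax\|^{m_0}.\end{cases} \tag{3.11}$$

In both cases we call the side $bt<0$ *active*. The other side is also called active if $h_0=b\|Ax\|^{m_0}$ and $\kappa>\kappa_0$. By Lemma 3.1(ii), for almost every $u$ all the $\bar t_k$ are nonzero and lie on active sides. Moreover, each active side contains $\bar t_{r-2}$ for a nonempty open set of $u$.

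**Lemma 3.5** *Suppose that (T) holds and that $h_0$ has one of the forms in (3.11). In the notation of Lemma 3.3, $\delta(t)=O(|t|^{(m-2)/\nu})$ on the active sides, and for some constant $C$*

$$(\mathcal V_h-\theta\mathcal T_h)^{2\nu}=C\,\mathcal T_{h_0}^{\,2(m-2)}. \tag{3.12}$$

**Proof.** For almost every $u$, (T) and (3.4) give $E=0$ for small $\varepsilon$.

Suppose that $\delta(t)=O(|t|^{l/\nu})$ on the active sides for an integer $l<m-2$. This holds for $l=0$. Then $\eta=O(\varepsilon^l)$, and (3.6) gives $\delta(t_{r-2})=O(\varepsilon^{l+1})$. Choosing one $u$ for each active side, we obtain the estimate with $l+1$. By induction it holds with $l=m-2$.

Now (3.6) gives

$$\delta(t_{r-2})/\varepsilon^{m-2}\to(\mathcal V_h-\theta\mathcal T_h)(z(u)).$$

So on a fixed active side, $\delta(t)/|t|^{(m-2)/\nu}$ has a limit $C_0$ as $t\to0$, and this limit does not involve $u$. Hence $\mathcal V_h-\theta\mathcal T_h=C_0|\mathcal T_{h_0}|^{(m-2)/\nu}$ at $z(u)$ for a set of $u$ of positive measure. Raising to the power $2\nu$ gives the rational identity (3.12). ∎

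**Theorem 3.1** *Let Assumption 3.1 hold and let $f\ne q$.*

*(i) Some admissible rule has Property (T) on $f$ if and only if $f=F_{\gamma,c}(q)$ for some $\gamma$ and $c\ne0$, or $f$ is dual-radial.*

*(ii) In these two cases let $\tilde w=w_\gamma$ and $\tilde w\equiv1$, respectively. If $w$ has Property (T), then $w-\tilde w$ vanishes to infinite order at $0$ on the active sides. A piecewise analytic $w$ has Property (T) if and only if $w=\tilde w$ near $0$ on the active sides.*

**Proof.** Sufficiency in (i) is Lemma 3.2. Assume (T). For almost every $u$, (3.4) and (3.10) give

$$w(t_{r-2})-1=\varepsilon^\nu(\mathcal V_{h_0}(z(u))+o(1)). \tag{3.13}$$

Suppose first that $\mathcal T_{h_0}\equiv0$. Then (2.2) and (3.13) give $\mathcal V_{h_0}\equiv0$, so $h_0=b\|Ax\|^{m_0}$ by Lemma 3.4. But then $\operatorname{ord}\mathcal T_{h_0}=-1$ by (3.7), a contradiction.

So $\bar t_{r-2}$ has a fixed nonzero sign on some open set of $u$. By (3.13), $w$ has a one-sided derivative $\theta$ on that side, equal to $\mathcal V_{h_0}/\mathcal T_{h_0}$ for almost every such $u$. By (2.2), $\theta\ge0$. Lemma 3.4 leaves two cases.

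*Case i: $h_0=\frac c2q^2$ with $c\ne0$.* Here $\nu=2$ and $\mathcal T_{h_0}=-\frac c4(\xi-1)M_1$, which has order $1$. Fix $\gamma$, and suppose that $f\ne F_{\gamma,c}(q)$. Let $h=M_1^j\ell$ be the first nonzero term of the difference. Its degree $m$ is at least $5$.

Apply Lemma 3.5 to the model pair $(F_{\gamma,c}(q),w_\gamma)$. By (3.7),

$$\mathcal V_h-2\mathcal T_h\equiv2(m-j-2)M_1^{j-1}\ell,$$

and $m-j-2\ge m/2-2>0$. So the left side has order exactly $j-1$, and $C\ne0$ in (3.12). Comparing orders gives $m=2j$. Thus $h$ is a multiple of $q^j$ with $j\ge3$.

By (3.8) and (3.12), $\Pi$ is now a nonzero multiple of $(\xi-1)^j$. The latter has $j+1$ nonzero coefficients, while $\Pi$ has at most four. Hence $j=3$.

We have shown that, for every $\gamma$, the difference $f-F_{\gamma,c}(q)$ is zero or begins with a nonzero multiple of $q^3$. By (2.5), $\gamma$ can be chosen to cancel that term. For this choice, $f=F_{\gamma,c}(q)$.

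*Case ii: $h_0=b\|Ax\|^{m_0}$.* Suppose that $f$ is not dual-radial. Let $K$ be the first homogeneous term of $f^*$, of degree $m\ge3$, that is not a constant multiple of $\|v\|^m$. Define the dual-radial function $\tilde f$ by taking $\tilde f^*$ to be the sum of the terms of lower degree.

By Fenchel's inequality, $f(x)-\tilde f(x)$ lies between the values of $\tilde f^*-f^*$ at $\nabla\tilde f(x)$ and at $\nabla f(x)$. Hence $f-\tilde f=h+O(\|x\|^{m+1})$ with $h(x)=-K(Ax)$.

Apply Lemma 3.5 to $(\tilde f,1)$. By (3.7), $\operatorname{ord}\mathcal V_h\ge0$ and $\operatorname{ord}\mathcal T_{h_0}=-1$. So (3.12) forces $C=0$ and $\mathcal V_h=0$. By Lemma 3.4, $K$ is a constant multiple of $\|v\|^m$, a contradiction. This proves (i).

For (ii), note that Lemma 3.2 and the first part of this proof put $h_0$ in one of the forms (3.11), so the active sides are defined. If (T) holds, apply Lemma 3.5 with $\tilde f=f$, $h=0$ and arbitrary $m$. This gives vanishing to infinite order, and hence equality when $w$ is piecewise analytic.

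Conversely, let $w=\tilde w$ near $0$ on the active sides. For almost every $u$ and small $\varepsilon$, the numbers $t_0,\dots,t_{r-2}$ lie on those sides. The run is then the model run of Lemma 3.2. ∎

The two families in Theorem 3.1 are disjoint, since their rules have slopes $2$ and $0$. In particular, $w\equiv1$ fails (T) on every $F_{\gamma,c}(q)$. These are therefore exactly the functions gained by using function values.

**Corollary 3.1** *Let Assumption 3.1(i) hold and let $f\ne q$.*

*(i) The rule $1+\theta t$ with $\theta>0$ has Property (T) if and only if $\theta=2$ and $f=q+bq^2$.*

*(ii) The Yuan-Zhang rule $1+\max\{t,0\}$ has Property (T) if and only if $f$ is dual-radial, its first nonquadratic term $b\|Ax\|^{m_0}$ has $b>0$, and $\kappa\le3+2\sqrt2$.*

**Proof.** By (2.5), $w_\gamma$ is affine on a side of $0$ only for $\gamma=1$, and then it equals $1+2t$. This gives (i). The Yuan-Zhang rule agrees with no $w_\gamma$ on either side. It equals $1$ only for $t\le0$, so (T) holds exactly when $f$ is dual-radial and $t<0$ is the only active side. ∎

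The bound in (ii) is sharp. For every $A$ with $1<\kappa\le\kappa_0$, the choice $\chi(\tau)=-\tau^2$ gives such a function.

We finally measure the error when termination fails. The symbol $\asymp$ denotes upper and lower bounds with positive constants.

**Theorem 3.2** *Let Assumption 3.1 hold, let $w$ be piecewise analytic, and let $x_0=\varepsilon u$.*

*(i) If $\nabla^3f(0)\ne0$, then $\|x_r\|\asymp\varepsilon^2$ for almost every $u$.*

*(ii) Let $f=F(q)$ with $F$ analytic and $c=F''(0)\ne0$. On the side $ct<0$, write $w(t)=1+\theta t+\omega t^2+O(t^3)$. For every $u\in G$ there is a vector $p(u)\ne0$, independent of $w$, such that*

$$x_r=\Big(1-\frac\theta2\Big)\varepsilon^3p(u)+o(\varepsilon^3). \tag{3.14}$$

*If $\theta=2$, then $\|x_r\|=O(\varepsilon^5)$. If also $\omega\ne2F'''(0)/(3c^2)$, then $\|x_r\|\asymp\varepsilon^5$.*

**Proof.** (i) With the model pair $(q,1)$ we have $\eta=O(\varepsilon)$, so (3.5) gives the upper bound. By (3.10), $E/\varepsilon$ tends to $(\mathcal V_{h_0}-\theta\mathcal T_{h_0})(z(u))$, where $\theta$ is one of the two one-sided derivatives of $w$. Since $h_0$ is cubic, Lemma 3.4 shows that both possible limits are nonzero almost everywhere. Now use (3.4).

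(ii) Choose $\gamma$ with $(1-\gamma)c^2=F'''(0)$, so that $f-F_{\gamma,c}(q)=O(\|x\|^8)$. On the active side,

$$\delta(t)=(\theta-2)t+\Big(\omega-\frac{2F'''(0)}{3c^2}\Big)t^2+O(t^3).$$

By (3.11), every $t_k$ with $k\le r-2$ lies on this side, and $|t_k|\asymp\varepsilon^2$. If $\theta=2$, then (3.5) with $m=8$ gives $\|x_r\|=O(\varepsilon^5)$. If $\delta$ vanishes to order exactly $l\in\{1,2\}$, then (3.6) gives $|E|\asymp\varepsilon^{2l}$. Hence $\|x_r\|\asymp\varepsilon^{2l+1}$ by (3.4) and (3.5).

It remains to prove (3.14). By the implicit function theorem, $x_r/\varepsilon$ is a smooth function of $\varepsilon^2$ and the numbers $w(t_0),\dots,w(t_{r-2})$ near $(0,1,\dots,1)$. It vanishes at that point. Since $w(t_k)=1+\theta\bar t_k\varepsilon^2+o(\varepsilon^2)$, we get

$$x_r=\varepsilon^3(p+\theta p')+o(\varepsilon^3),$$

with $p,p'$ independent of $w$. The rule $1+2t$ shows that $p+2p'=0$, and the rule $w\equiv1$ shows that $p\ne0$. ∎

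## 4. A Numerical Example

The following values are exact. Let $A=\mathrm{diag}(1,3)$ and

$$f(x)=\sqrt{1+x^TAx}-1=F_{-2,-1}(q(x)).$$

From $x_0=\varepsilon(3,1)^T$, the first step gives $x_1=\frac\varepsilon2(3,-1)^T$ and

$$t_0=\frac{v-1}{v+1},\qquad v=\sqrt{\frac{1+12\varepsilon^2}{1+3\varepsilon^2}}.$$

With $\lambda=v/w(t_0)$, the direction $d_1$ is parallel to $(\lambda+2,\lambda-2)^T$. The second line search gives

$$\frac{q(x_2)}{q(x_1)}=\frac{(\lambda-1)^2}{(\lambda-1)^2+3}.$$

Take $\varepsilon^2=7/279$, so that $v=11/10$ and $t_0=1/21$.

**TABLE 4.1** (The second step under five rules)

| Rule $w(t)$ | $\lambda-1$ | $q(x_2)/q(x_1)$ |
|---|---|---|
| $1$ | $1/10$ | $1/301$ |
| $1+\max\{t,0\}$ | $1/20$ | $1/1201$ |
| $1+2t$ | $1/230$ | $1/158701$ |
| $1+3t$ | $-3/80$ | $3/6403$ |
| $(1+t)/(1-t)$ | $0$ | $0$ |

The Yuan-Zhang rule divides the squared error by about four, as (3.14) predicts. The last rule is $w_{-2}$, and it terminates.

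## 5. Conclusion

(i) Under Assumption 3.1 and with exact line searches, function values extend local $r$-step termination by exactly the functions $F_{\gamma,c}(q)$. No further model can be reached by an admissible rule, however nonlinear.

(ii) Every rule that gains a function has slope $2$ on the active side. The Yuan-Zhang rule has slopes $0$ and $1$. On $F(q)$ it halves the leading error when $F''(0)<0$ and leaves it unchanged when $F''(0)>0$.

(iii) At the same cost, the rule $1+2t$ raises the $r$-step order on these functions from three to at least five. By Theorem 3.2, no single piecewise analytic admissible rule exceeds order five on all of them.

(iv) The results do not cover inexact line searches, termination after more than $r$ steps, nonanalytic objectives, or rules that violate (2.2). For rules that are only continuous, the functions are classified completely, but the rule itself is determined only up to a term vanishing to infinite order.
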